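\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setenumerate{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dual}[2]{\langle#1,#2\rangle}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cone}{\operatorname{cone}}

\title{A parabolic qualification condition characterizes\\ the stability of Lagrange multipliers in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

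\begin{document}
\maketitle

\begin{abstract}
We study the isolated calmness of the Lagrange multiplier mapping of a constrained optimization problem.
Mehlitz and Wachsmuth showed that this property implies the Robinson--Zowe--Kurcyusz constraint qualification, and that it is equivalent to the strict version of that condition for polyhedric sets in finite dimensions.
We prove that, for all Banach spaces and all closed convex constraint sets, it is equivalent to a parabolic relaxation of the strict condition.
It follows that the calmness estimate needs no localization of the multipliers, which answers a question of these authors.
We then identify the constraint derivatives for which the classical conditions are recovered.
Isolated calmness always yields the tangential strict condition if and only if the derivative is weakly compact or surjective.
For polyhedric sets, finite dimensionality can be relaxed to reflexivity together with a range of finite codimension.
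Among separable or reflexive constraint spaces, and apart from trivial cases, this is also necessary.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Banach spaces, let $f\colon X\to\R$ and $g\colon X\to Y$ be continuously Fr\'echet differentiable, and let $K\subset Y$ be closed and convex.
Our object of study is the problem
\begin{equation}\label{P}\tag{P}
 \min_x\quad f(x)\quad\text{s.t.}\quad g(x)\in K.
\end{equation}
Throughout, $(\bar x,\bar\lambda)\in X\times Y^\star$ is a Karush--Kuhn--Tucker (KKT) pair of \eqref{P}.
With $A:=g'(\bar x)$ and $\bar y:=g(\bar x)$, this means
\[
 f'(\bar x)+A^\star\bar\lambda=0,\qquad \bar\lambda\in\NN_K(\bar y).
\]
If $\xi\in X^\star$ is subtracted from $f$ and $\upsilon\in Y$ is added to $g$, the Lagrange multipliers at $\bar x$ form the set
\[
 \Upsilon_{\bar x}(\xi,\upsilon)
 =\{\lambda\in Y^\star\mid A^\star(\lambda-\bar\lambda)=\xi,\ \lambda\in\NN_K(\bar y+\upsilon)\}.
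\]
The mapping $\Upsilon_{\bar x}$ is isolatedly calm at $((0,0),\bar\lambda)$ if there are $\varepsilon,\delta,c>0$ with
\begin{equation}\label{IC}\tag{IC}
 \left.\begin{gathered}
 \lambda\in\Upsilon_{\bar x}(\xi,\upsilon),\\
 \norm\xi+\norm\upsilon\le\varepsilon,\quad \norm{\lambda-\bar\lambda}\le\delta
 \end{gathered}\right\}
 \quad\Longrightarrow\quad
 \norm{\lambda-\bar\lambda}\le c(\norm\xi+\norm\upsilon).
\end{equation}

Several qualification conditions are related to \eqref{IC}.
These are the Robinson--Zowe--Kurcyusz constraint qualification from \cite{Rob,ZK}, its strict version, and two tangential variants of the latter:
\begin{align}
 Y&=AX-\RR_K(\bar y),\label{RZK}\tag{RZKCQ}\\
 Y&=AX-\RR_K(\bar y)\cap\bar\lambda^\perp,\label{sRZK}\tag{sRZKC}\\
 Y&=AX-\TT_K(\bar y)\cap\bar\lambda^\perp,\label{wa}\\
 Y&=\cl\bigl(AX-\TT_K(\bar y)\cap\bar\lambda^\perp\bigr).\label{wb}
\end{align}
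Classically, \eqref{sRZK} implies \eqref{IC}, even with $\delta=\infty$, see \cite[Proposition~4.47]{BS}.
If $X$ and $Y$ are finite dimensional, \eqref{IC} is characterized by a dual condition on the graphical derivative of $\NN_K$, see \cite[Theorem~4.1]{MS}.
In that setting it is equivalent to \eqref{wa} when $K$ is $C^2$-cone reducible or, more generally, parabolically regular and parabolically derivable, see \cite[Theorem~3.5]{MMS}.
We refer to \cite{DSZ} for the role of \eqref{wa} in the stability of the full KKT system.

The work closest to ours is that of Mehlitz and Wachsmuth \cite{MW}, who study the consequences of \eqref{IC} in Banach spaces.
Their main results, \cite[Theorems~5.1 and~5.5]{MW}, state that \eqref{IC} implies \eqref{RZK}, and that it implies \eqref{sRZK} if $\dim Y<\infty$ and $K$ is polyhedric.
In \cite[Theorem~5.2]{MW}, they derive \eqref{wa} from \eqref{IC} if $Y$ is reflexive, if $A$ has finite rank, or if $\NN_K(\bar y)+\R\bar\lambda$ is weakly-$\star$ closed.
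Their examples show that none of the four conditions above is equivalent to \eqref{IC}.
They leave open whether \eqref{IC} always persists with $\delta=\infty$, see \cite[Remark~5.9]{MW}.

We supply a condition which is equivalent to \eqref{IC}. For $t>0$, put
\begin{equation}\label{Ct}
 C_t:=\{d\in Y\mid \bar y+td\in K,\ \dual{\bar\lambda}{d}\ge-t\}.
\end{equation}
Thus, the step $td$ may violate complementarity by $t^2$, whereas \eqref{sRZK} permits no violation.
The \emph{parabolic Robinson--Zowe--Kurcyusz condition} is
\begin{equation}\label{pRZK}\tag{pRZKC}
 Y=\cone\Bigl(\,\bigcap_{t\in(0,1]}\bigl(AB^X_1-C_t\bigr)\Bigr),
\end{equation}
where $B_1^X$ is the closed unit ball of $X$.
Our main result, Theorem~\ref{thm:main}, states that, without any further assumption,
\[
 \eqref{IC}\quad\Longleftrightarrow\quad\eqref{pRZK}\quad\Longleftrightarrow\quad\eqref{IC}\text{ with }\delta=\infty .
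\]
This contains \cite[Theorem~5.1]{MW} and solves the open problem.
It also lets us find the exact scope of the other two implications.
By Theorem~\ref{thm:wc}, \eqref{IC} implies \eqref{wa} for all problems with a given derivative $A$ if and only if $A$ is weakly compact or surjective.
By Theorem~\ref{thm:poly}, \eqref{IC} implies \eqref{sRZK} for polyhedric $K$ if $Y$ is reflexive and $AX$ has finite codimension.
If $Y$ is separable or reflexive, the only other operators with this property are the surjective ones and zero.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:tools} collects the tools from functional analysis.
Reformulations of \eqref{pRZK} are derived in Section~\ref{sec:qc}.
Section~\ref{sec:main} contains the main results and examples, and Section~\ref{sec:con} concludes.
A construction of polyhedric sets is deferred to the appendix.

\section{Notation}\label{sec:not}

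We write $\N=\{1,2,\dots\}$.
For a Banach space $Y$, $Y^\star$ is its dual and $B_r^Y$ the closed ball of radius $r$ around the origin.
For a nonempty set $C\subset Y$, we denote by $\cl C$ its closure and by $\cone C$ the set of nonnegative multiples of its elements.
Its support function and polar cone are
\[
 \sigma_C(\mu):=\sup_{d\in C}\dual\mu d,\qquad C^\circ:=\{\mu\in Y^\star\mid\sigma_C(\mu)\le0\}.
\]
The radial, tangent, and normal cones to $K$ at $y\in K$ are
\[
 \RR_K(y):=\cone(K-y),\qquad \TT_K(y):=\cl\RR_K(y),\qquad \NN_K(y):=\RR_K(y)^\circ,
\]
and $\NN_K(y):=\emptyset$ for $y\notin K$.
The kernel of $\lambda\in Y^\star$ is $\lambda^\perp$.
For $\lambda\in\NN_K(y)$, the set $K$ is polyhedric w.r.t.\ $(y,\lambda)$ if $\RR_K(y)\cap\lambda^\perp$ is dense in $\TT_K(y)\cap\lambda^\perp$.
It is polyhedric if this is true for all such pairs.

The space of bounded linear operators is $L(X,Y)$.
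An operator $A\in L(X,Y)$ is weakly compact if $\cl(AB_1^X)$ is weakly compact.
This holds if $X$ or $Y$ is reflexive, and if $A$ is compact.
Codimension is meant algebraically. Recall that $AX$ is closed whenever its codimension is finite.

All conditions from the introduction depend only on $A$ and the triple $(K,\bar y,\bar\lambda)$.
We call a triple \emph{admissible} if $K$ is closed and convex and $\bar\lambda\in\NN_K(\bar y)$.
Any $A\in L(X,Y)$ and any admissible triple arise from an instance of \eqref{P} with global minimizer $\bar x=0$, namely $f(x)=-\dual{\bar\lambda}{Ax}$ and $g(x)=\bar y+Ax$.
Therefore, we do not specify $f$ and $g$ in examples.

\section{An open mapping lemma and further tools}\label{sec:tools}

The first lemma is a quantitative form of the classical open mapping argument, cf.\ \cite[Theorem~2.1]{ZK} and, for cones, \cite[Theorem~3.1]{MW}.
We include the proof because we need constants that do not depend on the set.

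\begin{lemma}\label{lem:open}
Let $A\in L(X,Y)$, let $C\subset Y$ be nonempty, closed, and convex, and let $\rho>0$.
Then $B^Y_\rho\subset\cl(AB_1^X-C)$ holds if and only if
\[
 \forall\mu\in Y^\star\colon\quad \rho\norm\mu\le\norm{A^\star\mu}+\sigma_C(\mu).
\]
In this case, $B^Y_{\rho/2}\subset AB_1^X-C$.
\end{lemma}
\begin{proof}
The two sides of the inequality are the support functions of $B_\rho^Y$ and $AB_1^X-C$ at $-\mu$.
Hence, the equivalence follows from the separation theorem.

Let $y\in B^Y_{\rho/2}$ and $y_0:=2y$.
Choose recursively $x_k\in B_1^X$ and $d_k\in C$ such that $y_k:=2(y_{k-1}-Ax_k+d_k)\in B_\rho^Y$.
Then $(d_k)$ is bounded, and
\[
 y=\sum_{k=1}^n2^{-k}(Ax_k-d_k)+2^{-n-1}y_n\qquad(n\in\N).
\]
Thus, $y=Ax-d$ with $x:=\sum_k2^{-k}x_k\in B_1^X$ and $d:=\sum_k2^{-k}d_k\in C$.
\end{proof}

We also rely on three known results.
The first is the theorem of Br\o ndsted and Rockafellar \cite{BR} for an indicator function.
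The second is due to Lindenstrauss and Pe\l czy\'nski \cite[Theorem~8.1]{LP}, who state it as a factorization of the summation operator $\ell^1\to\ell^\infty$ through $A$.
The third is the selection theorem for weak-$\star$ basic sequences of Johnson and Rosenthal \cite[Theorem~III.1 and Proposition~II.1]{JR}.

\begin{theorem}\label{thm:tools}\hfill
\begin{enumerate}
\item\label{BR}
Let $\bar y\in K$, $\lambda_0\in Y^\star$, and $\alpha,\beta>0$ satisfy $\dual{\lambda_0}{y-\bar y}\le\alpha\beta$ for all $y\in K$.
Then there are $\upsilon\in B_\alpha^Y$ and $\lambda\in\NN_K(\bar y+\upsilon)$ with $\norm{\lambda-\lambda_0}\le\beta$.
\item\label{LP}
If $A\in L(X,Y)$ is not weakly compact, there are bounded sequences $(x_n)\subset X$ and $(w_m)\subset Y^\star$ with
\begin{equation}\label{tri}
 \dual{w_m}{Ax_n}=1\quad\text{if }n\le m,\qquad \dual{w_m}{Ax_n}=0\quad\text{if }n>m.
\end{equation}
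\item\label{JR}
Let $Y$ be separable, and let $(\nu_n)\subset Y^\star$ be weakly-$\star$ null with $\inf_n\norm{\nu_n}>0$.
After passing to a subsequence, the $\nu_n$ are the coefficient functionals of a Schauder basis of $Y/\bigcap_n\nu_n^\perp$.
\end{enumerate}
\end{theorem}

\section{A parabolic qualification condition}\label{sec:qc}

The sets $C_t$ from \eqref{Ct} are closed and convex, and they contain the origin.
They are sublevel sets of the second-order difference quotients of the indicator function of $K$, see \cite[Chapter~13]{RW}.
With $\overline K:=\{y\in K\mid\dual{\bar\lambda}{y-\bar y}=0\}$, we have
\begin{equation}\label{face}
 \RR_K(\bar y)\cap\bar\lambda^\perp=\cone(\overline K-\bar y),
 \qquad
 \overline K-\bar y\subset C_t\subset\RR_K(\bar y)\quad\text{for }t\in(0,1].
\end{equation}
This gives the implications
\begin{equation}\label{chain}
 \eqref{sRZK}\quad\Longrightarrow\quad\eqref{pRZK}\quad\Longrightarrow\quad\eqref{RZK}.
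\end{equation}

\begin{proposition}\label{prop:forms}
Each of the following statements is equivalent to \eqref{pRZK}.
\begin{enumerate}
\item\label{point}
For each $y\in Y$, there is a bounded family $(x_t)_{t\in(0,1]}\subset X$ with $Ax_t-y\in MC_t$ for all $t\in(0,1]$, where $M\ge1$ may depend on $y$.
\item\label{ball}
There is $\rho>0$ such that
\begin{equation}\label{primal}
 \forall t\in(0,1]\colon\quad B_\rho^Y\subset AB_1^X-C_t.
\end{equation}
\item\label{supp}
There is $\rho>0$ such that
\begin{equation}\label{dualest}
 \forall t\in(0,1],\ \forall\mu\in Y^\star\colon\quad \rho\norm\mu\le\norm{A^\star\mu}+\sigma_{C_t}(\mu).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The sets $MC_t$ increase with $M$, so \ref{point} is a restatement of \eqref{pRZK}.
Under \eqref{pRZK}, the set $\bigcap_{t\in(0,1]}\cl(AB_1^X-C_t)$ is closed, convex, and absorbing.
By Baire's theorem it contains a ball $B_\rho^Y$, and Lemma~\ref{lem:open} yields \ref{supp}.
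The same lemma shows that \ref{supp} implies \ref{ball} with $\rho/2$ in place of $\rho$.
Clearly, \ref{ball} implies \eqref{pRZK}.
\end{proof}

\section{Characterizations of multiplier stability}\label{sec:main}

We begin with the main result.

\begin{theorem}\label{thm:main}
For a KKT pair $(\bar x,\bar\lambda)$ of \eqref{P}, the following are equivalent.
\begin{enumerate}
\item\label{m1} Condition \eqref{IC} holds.
\item\label{m2} Condition \eqref{pRZK} holds.
\item\label{m3} Condition \eqref{IC} holds with $\delta=\infty$.
\end{enumerate}
More precisely, if $\rho>0$ satisfies \eqref{dualest}, then
\begin{equation}\label{global}
 \forall\xi\in X^\star,\ \forall\upsilon\in B^Y_{\rho/2},\ \forall\lambda\in\Upsilon_{\bar x}(\xi,\upsilon)\colon\quad
 \norm{\lambda-\bar\lambda}\le\frac2\rho\norm\xi+\frac4{\rho^2}\norm\upsilon .
\end{equation}
\end{theorem}

As in the proof of \cite[Theorem~5.1]{MW}, we turn an approximate normal into a multiplier of a perturbed problem by a variational principle.
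The same device links subregularity of convex subdifferentials with quadratic growth in \cite{AG}.
Here it is applied at every scale $t$, with constants independent of $t$.

\begin{proof}
[\ref{m1}$\Longrightarrow$\ref{m2}]:
Let \eqref{IC} hold with finite constants $\varepsilon,\delta,c>0$, and set $r:=\delta/2$.
Fix $\rho\in(0,1/4]$ so small that
\begin{equation}\label{choice}
 r\rho\le1,\qquad
 \eta:=r\rho+r\sqrt\rho\,\norm A+\sqrt\rho\le\varepsilon,\qquad
 c\eta<r/2.
\end{equation}
We claim that \eqref{dualest} holds with this $\rho$.
Otherwise, since $\sigma_{C_t}\ge0$, there are $t\in(0,1]$ and $\mu\in Y^\star$ with
\[
 \norm\mu=1,\qquad\norm{A^\star\mu}\le\rho,\qquad\sigma_{C_t}(\mu)\le\rho.
\]
Let $y\in K$ and $\gamma:=-\dual{\bar\lambda}{y-\bar y}\ge0$.
By convexity of $K$, the vector $\frac{t}{t^2+\gamma}(y-\bar y)$ belongs to $C_t$.
Hence, $t\dual\mu{y-\bar y}\le\rho(t^2+\gamma)$, and so
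\[
 \dual{\bar\lambda+rt\mu}{y-\bar y}\le-\gamma+r\rho(t^2+\gamma)\le r\rho t^2 .
\]
As $y\in K$ was arbitrary, Theorem~\ref{thm:tools}\,\ref{BR} provides $\upsilon\in Y$ and $\lambda\in\NN_K(\bar y+\upsilon)$ with
\[
 \norm\upsilon\le\sqrt\rho\,t,\qquad\norm{\lambda-\bar\lambda-rt\mu}\le\sqrt\rho\,rt .
\]
From $\sqrt\rho\le1/2$ we get $rt/2\le\norm{\lambda-\bar\lambda}\le3rt/2\le\delta$.
For $\xi:=A^\star(\lambda-\bar\lambda)$, we have $\lambda\in\Upsilon_{\bar x}(\xi,\upsilon)$ and $\norm\xi+\norm\upsilon\le\eta t\le\varepsilon$.
Now \eqref{IC} gives $rt/2\le c\eta t$, contradicting \eqref{choice}.
Thus, \eqref{pRZK} follows from Proposition~\ref{prop:forms}.

[\ref{m2}$\Longrightarrow$\ref{m3}]:
It suffices to derive \eqref{global} from \eqref{dualest}.
Let $\norm\upsilon\le\rho/2$, $\lambda\in\Upsilon_{\bar x}(\xi,\upsilon)$, and $\mu:=\lambda-\bar\lambda$.
Since $\bar y+\upsilon\in K$, we have $\dual{\bar\lambda}\upsilon\le0$.
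For $d\in C_t$, the inclusions $\bar y+td\in K$ and $\lambda\in\NN_K(\bar y+\upsilon)$ give $\dual\lambda{td-\upsilon}\le0$.
Therefore,
\[
 t\dual\mu d\le\dual\lambda\upsilon-t\dual{\bar\lambda}d\le\dual\mu\upsilon+t^2 .
\]
Inserting this into \eqref{dualest} yields
\[
 \forall t\in(0,1]\colon\quad\rho\norm\mu\le\norm\xi+\frac{\norm\mu\norm\upsilon}{t}+t .
\]
If $\upsilon\neq0$, take $t=2\norm\upsilon/\rho$. If $\upsilon=0$, let $t\downarrow0$.
In both cases, \eqref{global} follows.

[\ref{m3}$\Longrightarrow$\ref{m1}]: This is trivial.
\end{proof}

The equivalence of \ref{m1} and \ref{m3} answers the question in \cite[Remark~5.9]{MW}.
The constant $c$ can even be kept: by \eqref{global}, all multipliers lie within distance $\delta$ of $\bar\lambda$ once $\varepsilon$ is small enough.

The next two examples apply the criterion in function spaces.
The first one explains the three cases computed separately in \cite[Example~5.7]{MW}.

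\begin{example}
Let $X=L^2(0,1)$, $Y=X\times X$, and $Ax=(x,x)$, and let $K$ be the cone of pairs of nonnegative functions.
Put $\bar y=(0,a)$ and $\bar\lambda=(-b,0)$, where $a,b\in L^2(0,1)$ are positive almost everywhere.
We claim that
\[
 \eqref{IC}\quad\Longleftrightarrow\quad b/a\in L^\infty(0,1).
\]
Here, $C_t=\{(d_1,d_2)\mid d_1\ge0,\ d_2\ge-a/t,\ \int bd_1\le t\}$.

Suppose that $b\le Ma$.
For $y\in B_\rho^Y$, set $z:=y_2-y_1$, $d_1:=\max(z-a/t,0)$, $d_2:=d_1-z$, and $x:=y_1+d_1$.
Then $y=Ax-d$, $\norm x\le3\rho$, and $d_2\ge-a/t$.
Moreover, $d_1\le tz^2/(4a)$ gives $\int bd_1\le M\rho^2t$.
Hence, \eqref{primal} holds for small $\rho$.

Conversely, assume \eqref{primal}, and let $b\ge Ma$ on a set $E$ of positive measure with characteristic function $\chi_E$.
After shrinking $E$, we have $t:=2\norm{a\chi_E}/\rho\le1$.
Write $(0,2a\chi_E/t)\in B_\rho^Y$ as $Ax-d$ with $d\in C_t$.
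Then $d_1\ge a\chi_E/t$, so $t\ge\int bd_1\ge M\rho^2t/4$.
Thus, $M\le4/\rho^2$.
\end{example}

The second example covers pointwise state constraints with a reflexive control space, as well as semi-infinite programs.
A related instance is treated in \cite[Example~5.3]{MW}.

\begin{example}
Let $K$ be the cone of nonnegative functions in $Y=C([0,1])$, and let $A$ be weakly compact.
Then \eqref{IC} holds if and only if \eqref{RZK} holds and $\bar\lambda=0$.

For $\bar\lambda=0$, the three conditions in \eqref{chain} coincide.
It remains to exclude \eqref{dualest} when $m:=-\bar\lambda\ne0$.
The measure $m$ is nonnegative and supported in the zero set of $\bar y$.
Fix $t\in(0,1]$, and let $U$ consist of the points $s$ with $\bar y(s)<t^2$ which are not atoms of $m$.
Its closure contains the support of $m$.
So $m/\norm m$ lies in the weak-$\star$ closure of the convex set $P$ of finitely supported probability measures on $U$.
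The adjoint of a weakly compact operator is weak-$\star$-to-weak continuous, see \cite[Section~VI.4]{DS}.
By Mazur's theorem, there is $\nu\in P$ such that $\mu:=m/\norm m-\nu$ satisfies $\norm{A^\star\mu}\le t$.
The measures $m$ and $\nu$ are mutually singular, so $\norm\mu=2$.
Each $d\in C_t$ obeys $\int d\,\mathrm dm\le t$ and $d\ge-t$ on $U$.
Hence, \eqref{dualest} would give $2\rho\le2t+t/\norm m$, which fails for small $t$.
\end{example}

We turn to the tangential conditions.
The next theorem includes the reflexive and finite-rank cases of \cite[Theorem~5.2]{MW}, and it also covers all reflexive $X$ and all compact $A$.
It shows that no weaker assumption on $A$ suffices, except for surjectivity.

\begin{theorem}\label{thm:wc}
Let $A\in L(X,Y)$.
\begin{enumerate}
\item\label{wc1} If $A$ is weakly compact, then \eqref{IC} implies \eqref{wa} for every admissible triple.
\item\label{wc2} If $A$ is not weakly compact, there is an admissible triple $(K,0,\bar\lambda)$ with a cone $K$ such that \eqref{IC} holds and $\TT_K(0)\cap\bar\lambda^\perp=\{0\}$.
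\end{enumerate}
Consequently, \eqref{IC} implies \eqref{wa} for all admissible triples if and only if $A$ is weakly compact or surjective.
It implies \eqref{wb} for all admissible triples if and only if $A$ is weakly compact or has dense range.
\end{theorem}
\begin{proof}
\ref{wc1}:
By Theorem~\ref{thm:main}, \eqref{primal} holds for some $\rho>0$.
Write $y\in B_\rho^Y$ as $y=Ax_k-d_k$ with $x_k\in B_1^X$ and $d_k\in C_{1/k}$.
Along a subsequence, $Ax_k$ converges weakly to some $z\in\cl(AB_1^X)$, and then $d_k$ converges weakly to $d:=z-y$.
From $d_k\in\TT_K(\bar y)$ and $-1/k\le\dual{\bar\lambda}{d_k}\le0$, we infer $d\in C:=\TT_K(\bar y)\cap\bar\lambda^\perp$.
Thus, $B_\rho^Y\subset\cl(AB_1^X-C)$, and Lemma~\ref{lem:open} gives \eqref{wa}.

\ref{wc2}:
Take sequences as in \eqref{tri}, with norms bounded by $\beta\ge1$.
Let $\psi$ be a weak-$\star$ cluster point of $(w_m)$, so that $\dual\psi{Ax_n}=1$ for all $n$.
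With $R:=8\beta\norm A+1$, define the closed convex cone
\[
 K:=\{d\in Y\mid \norm d\le R\dual\psi d,\ \ \forall m\ge2\colon\dual{w_m}d\le m\dual{w_1}d\}.
\]
Dividing by $m$ and letting $m\to\infty$ shows $w_1\ge0$ on $K$.
Hence, $\bar\lambda:=-w_1\in\NN_K(0)$.
If $d\in K\cap\bar\lambda^\perp$, then $\dual{w_m}d\le0$ for all $m$.
This gives $\dual\psi d\le0$, and so $d=0$.

To verify \eqref{primal}, let $\norm y\le1/\beta$ and $t\in(0,1]$.
Choose an integer $n\ge3/t$ and set
\[
 x:=(t+\dual{w_1}y)(x_1-x_2)-x_2+3x_n,\qquad d:=Ax-y.
\]
Then $\norm x\le8\beta$ and $\norm d\le R$. By \eqref{tri},
\begin{align*}
 \dual{w_1}d&=t, & \dual{w_m}d&=-1-\dual{w_m}y\le0 &&(2\le m<n),\\
 \dual\psi d&=2-\dual\psi y\ge1, & \dual{w_m}d&=2-\dual{w_m}y\le3\le mt &&(m\ge n).
\end{align*}
Thus, $d\in K$, and $d\in C_t$ because $K$ is a cone.
Dividing $y=Ax-d$ by $8\beta$ gives \eqref{primal} with $\rho=1/(8\beta^2)$, so \eqref{IC} holds.

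For the triple just constructed, \eqref{wa} means $AX=Y$ and \eqref{wb} means $\cl(AX)=Y$.
Conversely, these properties of $A$ imply \eqref{wa} and \eqref{wb}, respectively, for every triple.
This proves the final assertions.
\end{proof}

It remains to compare \eqref{IC} with \eqref{sRZK}.
If $AX$ has finite codimension, both conditions can be read off from $\ker A^\star$.
For this purpose, we introduce the cone
\[
 \DD:=\Bigl\{\mu\in Y^\star\Bigm|\inf_{t\in(0,1]}\sigma_{C_t\cap B_1^Y}(\mu)=0\Bigr\}.
\]
It depends only on $(K,\bar y,\bar\lambda)$, and \eqref{face} shows
$\DD\subset\NN_{\overline K}(\bar y)=(\RR_K(\bar y)\cap\bar\lambda^\perp)^\circ$.
The first equivalence below is a Banach space counterpart of the dual criterion in \cite[Theorem~4.1]{MS}.

\begin{proposition}\label{prop:codim}
Let $(K,\bar y,\bar\lambda)$ be admissible. If $AX$ has finite codimension, then
\[
 \eqref{IC}\iff\ker A^\star\cap\DD=\{0\},\qquad
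 \eqref{sRZK}\iff\ker A^\star\cap\NN_{\overline K}(\bar y)=\{0\}.
\]
Moreover, \eqref{IC} implies \eqref{sRZK} for all Banach spaces $X$ and all $A\in L(X,Y)$ with range of finite codimension if and only if
\begin{equation}\label{exactK}
 \NN_{\overline K}(\bar y)\subset\DD\cup(-\DD).
\end{equation}
\end{proposition}
\begin{proof}
Assume \eqref{IC}, take $\rho$ from \eqref{primal}, and let $\mu\in\ker A^\star$.
For $y\in B_\rho^Y$ and $t\in(0,1]$, there is $x\in B_1^X$ with $d:=Ax+y\in C_t$.
With $R:=1+\rho+\norm A$, we have $d/R\in C_t\cap B_1^Y$ and $\dual\mu y=\dual\mu d$.
Hence, $\rho\norm\mu\le R\,\sigma_{C_t\cap B_1^Y}(\mu)$ for all $t\in(0,1]$, so $\mu\in\DD$ forces $\mu=0$.

If \eqref{IC} fails, then \eqref{dualest} fails for every $\rho>0$.
So there are unit vectors $\mu_k$ and $t_k\in(0,1]$ with $A^\star\mu_k\to0$ and $\sigma_{C_{t_k}}(\mu_k)\to0$.
As $A^\star$ has closed range and finite-dimensional kernel, a subsequence of $(\mu_k)$ converges in norm to a unit vector $\mu\in\ker A^\star$.
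The estimate $\sigma_{C_{t_k}\cap B_1^Y}(\mu)\le\sigma_{C_{t_k}}(\mu_k)+\norm{\mu-\mu_k}$ shows $\mu\in\DD$.

Condition \eqref{sRZK} says that the image of $\RR_K(\bar y)\cap\bar\lambda^\perp$ in $Y/AX$ is the whole space.
A convex cone in a finite-dimensional space is the whole space exactly when its polar is trivial.
This is the second equivalence.

Since $\ker A^\star$ is a subspace, the two equivalences show that \eqref{exactK} is sufficient.
If $\mu\in\NN_{\overline K}(\bar y)$ violates \eqref{exactK}, let $A$ be the inclusion of $X:=\mu^\perp$ into $Y$.
Then $\ker A^\star=\R\mu$, so \eqref{IC} holds and \eqref{sRZK} fails.
\end{proof}

For $\dim Y<\infty$, condition \eqref{exactK} is therefore the exact replacement for polyhedricity in \cite[Theorem~5.5]{MW}.
The following example shows that it can hold for nonpolyhedric sets.
It also shows that \eqref{IC} is not determined by $A$, $\bar\lambda$, and the radial cone.
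For similar sets, see \cite[Section~3]{MMS} and \cite[Example~5.6]{MW}.

\begin{example}
For $p>1$, let $K=\{y\in\R^2\mid y_2\ge|y_1|^p\}$, $\bar y=0$, and $\bar\lambda=(0,-1)$.
The cone $\RR_K(0)=\{d\mid d_2>0\}\cup\{0\}$ does not depend on $p$, and $K$ is not polyhedric w.r.t.\ $(0,\bar\lambda)$.
We have $C_t=\{d\mid t^{p-1}|d_1|^p\le d_2\le t\}$.
For $p<2$, these sets shrink to $\{0\}$ as $t\downarrow0$, so $\DD=\R^2$ and \eqref{exactK} holds.
For $p\ge2$, the points $(\pm1/2,t/4)$ lie in $C_t\cap B_1^Y$, so $(\pm1,0)\notin\DD$.
Thus, for $X=\R$ and $Ax=(0,x)$, condition \eqref{IC} holds if and only if $p\ge2$.
\end{example}

Our last theorem finds the exact replacement for the other hypothesis of \cite[Theorem~5.5]{MW}, namely $\dim Y<\infty$.
We leave out $A=0$. In that case, \eqref{RZK} forces $\bar\lambda=0$, and the conditions in \eqref{chain} coincide.

\begin{theorem}\label{thm:poly}
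Let $A\in L(X,Y)$ be nonzero, and consider the property
\begin{equation}\label{exactA}
 AX=Y,\quad\text{or}\quad Y\text{ is reflexive and }AX\text{ has finite codimension}.
\end{equation}
\begin{enumerate}
\item\label{p1}
If \eqref{exactA} holds, then \eqref{IC}, \eqref{sRZK}, \eqref{wa}, and \eqref{wb} are equivalent for every admissible triple such that $K$ is polyhedric w.r.t.\ $(\bar y,\bar\lambda)$.
\item\label{p2}
If \eqref{exactA} fails and $Y$ is separable or reflexive, then there is an admissible triple with a polyhedric set $K$ such that \eqref{IC} holds and \eqref{sRZK} fails.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{p1}:
If $AX=Y$, all four conditions hold. Assume the second alternative in \eqref{exactA}.
By polyhedricity, $\NN_{\overline K}(\bar y)=(\TT_K(\bar y)\cap\bar\lambda^\perp)^\circ$.
Let $\mu$ belong to this cone, and let $d_k$ maximize $\mu$ over the weakly compact set $C_{1/k}\cap B_1^Y$.
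A subsequence converges weakly to some $d\in\TT_K(\bar y)\cap\bar\lambda^\perp$.
Along it, $0\le\dual\mu{d_k}\to\dual\mu d\le0$, so $\mu\in\DD$.
Hence, $\DD=\NN_{\overline K}(\bar y)$, and \eqref{IC} is equivalent to \eqref{sRZK} by Proposition~\ref{prop:codim}.
Taking polars in \eqref{wb} gives $\ker A^\star\cap\NN_{\overline K}(\bar y)=\{0\}$, that is, \eqref{sRZK}.
The implications from \eqref{sRZK} to \eqref{wa} and from \eqref{wa} to \eqref{wb} are trivial.

\ref{p2}: We take $\bar y=0$ and distinguish two cases.

\emph{Case 1: $AX$ has infinite codimension.}
The operator $A^\star$ is not bounded below on any closed subspace of finite codimension.
Otherwise, it would have closed range and finite-dimensional kernel, and $AX$ would have finite codimension by the closed range theorem.
Thus, we can choose recursively unit vectors $\mu_n\in Y^\star$ and $y_n\in Y$ with
\[
 \norm{A^\star\mu_n}\le1/n,\qquad\dual{\mu_n}{y_j}=0\quad(j<n),\qquad\dual{\mu_n}{y_n}\ge1/2 .
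\]
As $Y$ is separable or reflexive, $(\mu_n)$ has a weakly-$\star$ convergent subsequence.
The differences of its consecutive terms form a weakly-$\star$ null sequence $(\nu_n)$ with $1/2\le\norm{\nu_n}\le2$ and $A^\star\nu_n\to0$.

Since $A\ne0$, there are $\ell\in Y^\star$ and $x_0\in X$ with $\dual\ell{Ax_0}=1$.
Pass to the subsequence of $(\nu_n)$ provided by Lemma~\ref{lem:poly} for $\varphi_0=\varphi_\infty=-\ell$, and set
\[
 K:=\Bigl\{y\in Y\Bigm|\dual\ell y\ge0,\ \ \forall n\in\N\colon\tfrac1n\dual{\nu_n}y-\tfrac1{n^2}\le\dual\ell y\Bigr\},\qquad\bar\lambda:=-\ell .
\]
We have $\frac1n\dual{\nu_n}y-\frac1{n^2}\le\frac14\dual{\nu_n}y^2\le\norm y^2$.
Hence, $K$ contains every $y$ with $\norm y^2\le\dual\ell y$.
Also, for small $s>0$, all inequalities hold at $sAx_0$ with a common positive margin.
By Lemma~\ref{lem:poly}, $K$ is polyhedric.

For $y\in B_\rho^Y$ and $t\in(0,1]$, let $x:=(\dual\ell y+\rho t)x_0$ and $d:=Ax-y$.
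Then $\dual\ell d=\rho t$ and $\norm x,\norm d\le M\rho$, where $M\ge1$ is independent of $\rho$, $y$, and $t$.
For $\rho:=M^{-2}$, we get $\norm x\le1$ and $\norm{td}^2\le\rho t^2=\dual\ell{td}$.
So $d\in C_t$, and \eqref{primal} and \eqref{IC} hold.

Suppose that \eqref{sRZK} holds.
By \eqref{face} and Baire's theorem, $\cl(AB_1^X-\overline K)$ contains a ball $B^Y_{\rho'}$.
Since $\nu_n\le1/n$ on $\overline K$, Lemma~\ref{lem:open} gives $\rho'/2\le\norm{A^\star\nu_n}+1/n$ for all $n$, a contradiction.

\emph{Case 2: $AX$ has finite codimension.}
As \eqref{exactA} fails, $AX\neq Y$, and $Y$ is nonreflexive, hence separable.
Fix $\mu\in\ker A^\star\setminus\{0\}$ and a finite-dimensional complement $E$ of $AX$.
The operator $A$ is not weakly compact.
Otherwise, its closed range would be reflexive by the open mapping theorem, and so would $Y$.

Take sequences as in \eqref{tri}.
This relation survives if we pass to the same subsequence in both of them.
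Thus, we may assume that $(w_m)$ converges weakly-$\star$ to some $\psi$, and that the restriction of $\nu_m:=\psi-w_m$ to $E$ has norm at most $2^{-m}$.
From $\dual{\nu_m}{Ax_{m+1}}=1$ we get $\inf_m\norm{\nu_m}>0$.
Pass to the further subsequence provided by Lemma~\ref{lem:poly} for $\varphi_0=\mu-\psi$ and $\varphi_\infty=-\psi$, which preserves these properties.
Set
\[
 K:=\{d\in Y\mid\dual\mu d\le\dual\psi d,\ \ \forall m\in\N\colon\dual{w_m}d\ge0\},\qquad
 \bar\lambda:=-\sum_{m=1}^\infty2^{-m}w_m .
\]
All inequalities hold at $Ax_1$ with margin $1$.
By Lemma~\ref{lem:poly} with $a_m=1$ and $b_m=0$, the cone $K$ is polyhedric.
On $K\cap\bar\lambda^\perp$, all $w_m$ vanish, so $\psi$ vanishes and $\mu\le0$ there.
Hence, $\mu\ge0$ on $AX-K\cap\bar\lambda^\perp$, and \eqref{sRZK} fails.

Finally, write $y\in Y$ as $y=Ax'+e$ with $e\in E$.
With $w_0:=0$, the series $x'':=\sum_{n\ge1}\dual{w_n-w_{n-1}}e\,x_n$ converges absolutely, and $\dual{w_m}{Ax''}=\dual{w_m}e$ for all $m$.
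Put $\alpha:=|\dual\mu y|$ and
\[
 u_n:=x'+x''+\alpha x_n,\qquad d_n:=Au_n-y .
\]
Then $\dual{w_m}{d_n}$ equals $0$ for $m<n$ and $\alpha$ for $m\ge n$.
In particular, $\dual\psi{d_n}=\alpha\ge-\dual\mu y=\dual\mu{d_n}$.
So $d_n\in K$ and $\dual{\bar\lambda}{d_n}=-2^{1-n}\alpha$.
For each $t\in(0,1]$, we thus have $d_n\in C_t$ for large $n$, and $(u_n)$ is bounded.
Proposition~\ref{prop:forms}\,\ref{point} and Theorem~\ref{thm:main} give \eqref{IC}.
\end{proof}

Table~\ref{tab} lists the exact conditions obtained in this section.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\eqref{IC} implies & for all & if and only if & see\\
\midrule
\eqref{pRZK} and \eqref{global} & data & always & Thm.~\ref{thm:main}\\
\eqref{wa} & triples & $A$ weakly compact or onto & Thm.~\ref{thm:wc}\\
\eqref{wb} & triples & $A$ weakly compact or $AX$ dense & Thm.~\ref{thm:wc}\\
\eqref{sRZK} & $A$ with $\operatorname{codim}AX<\infty$ & \eqref{exactK} & Prop.~\ref{prop:codim}\\
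\eqref{sRZK} & triples with polyhedric $K$ & $A=0$ or \eqref{exactA} & Thm.~\ref{thm:poly}\\
\bottomrule
\end{tabular}
\caption{Consequences of \eqref{IC}. Necessity in the last row is proved for separable or reflexive $Y$.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

Allowing a violation of complementarity of second order turns the strict Robinson--Zowe--Kurcyusz condition into a characterization of \eqref{IC} in arbitrary Banach spaces.
This characterization removes the localization of the multipliers from \eqref{IC}.
It also shows that weak compactness of $g'(\bar x)$ governs the passage to the tangential conditions, while for polyhedric sets the passage to \eqref{sRZK} depends on reflexivity and on the codimension of the range.
We have not decided whether Theorem~\ref{thm:poly}\,\ref{p2} extends to spaces that are neither separable nor reflexive.

\appendix
\section{A family of polyhedric sets}

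The lemma below supplies the sets needed for Theorem~\ref{thm:poly}\,\ref{p2}.

\begin{lemma}\label{lem:poly}
Let $Y$ be separable or reflexive, let $\varphi_0,\varphi_\infty\in Y^\star$, and let $(\nu_n)\subset Y^\star$ be weakly-$\star$ null with $\inf_n\norm{\nu_n}>0$.
There is a subsequence, again denoted by $(\nu_n)$, with the following property.
If $(a_n)\subset\R$ is bounded and $b_n\to0$, then
\[
 K:=\{y\in Y\mid\dual{\varphi_0}y\le0,\ \ \forall n\in\N\colon\dual{\varphi_\infty+a_n\nu_n}y\le b_n\}
\]
is polyhedric, provided that some point satisfies all these inequalities with a common positive margin.
\end{lemma}
\begin{proof}
Put $\Phi:=(\varphi_0,\varphi_\infty)\colon Y\to\R^2$.
We first select the subsequence so that each $h\in Y$ is the limit of a sequence $(h_k)$ with
\begin{equation}\label{trunc}
 \dual{\nu_n}{h_k}=\dual{\nu_n}h\quad(n\le k),\qquad\dual{\nu_n}{h_k}=0\quad(n>k),\qquad\Phi h_k=\Phi h .
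\end{equation}
The quotient $Y/\bigcap_n\nu_n^\perp$ is separable. For reflexive $Y$, this holds because its dual is the closed span of $(\nu_n)$.
Apply Theorem~\ref{thm:tools}\,\ref{JR} to this quotient and pass to the resulting subsequence.
The tails of the basis expansion of the class of $h$ tend to zero.
Lifting them to a null sequence in $Y$ and subtracting them from $h$ gives $h_k\to h$ with the first two properties in \eqref{trunc}.

In particular, the increasing subspaces $Z_j:=\bigcap_{n>j}\nu_n^\perp$ have dense union.
So $\Phi Z_j=\Phi Y$ for some $j$, and $\Phi$ has a linear right inverse $S\colon\Phi Y\to Z_j$.
Replace $h_k$ by $h_k+S\Phi(h-h_k)$.
Discarding the first $j$ terms of $(\nu_n)$ and of $(h_k)$ now gives \eqref{trunc}.

Let $\Theta:=\{0\}\cup\N\cup\{\infty\}$ be the one-point compactification of the nonnegative integers.
Put $\varphi_n:=\varphi_\infty+a_n\nu_n$ for $n\in\N$, and $b_0:=b_\infty:=0$.
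Then $(Ty)(j):=\dual{\varphi_j}y$ defines $T\in L(Y,C(\Theta))$, and $K=\{y\mid Ty\le b\}$.
Fix $y\in K$, $\lambda\in\NN_K(y)$, and $h\in\TT_K(y)\cap\lambda^\perp$.
By assumption, Slater's condition holds.
The chain rule of convex analysis and $C(\Theta)^\star=\ell^1(\Theta)$ give $\lambda=\sum_{j\in\Theta}\theta_j\varphi_j$ with a summable $\theta\ge0$ such that
\[
 J:=\{j\mid\theta_j>0\}\subset I:=\{j\mid\dual{\varphi_j}y=b_j\}.
\]
Thus, $\dual{\varphi_j}h\le0$ for $j\in I$, with equality for $j\in J$.
By \eqref{trunc},
\[
 \dual{\varphi_j}{h_k}=\dual{\varphi_j}h\quad(j\le k),\qquad\dual{\varphi_j}{h_k}=\dual{\varphi_\infty}h\quad(k<j\le\infty).
\]

We check that $h_k\in\RR_K(y)$ for large $k$.
The finitely many inequalities with $j\le k$ hold at $y+sh_k$ for small $s>0$.
If $\infty\in I$, those with $j>k$ hold because $\dual{\varphi_\infty}h\le0$.
If $\infty\notin I$ and $k$ is large, they hold at $y$ with a common positive margin, and hence at $y+sh_k$ for small $s>0$.

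Finally, $\dual\lambda{h_k}=0$ for large $k$.
This is clear if $J$ is finite.
If $J$ is infinite, continuity of $Th$ gives $\dual{\varphi_\infty}h=0$, and again $\dual{\varphi_j}{h_k}=0$ for all $j\in J$.
Therefore, $h\in\cl(\RR_K(y)\cap\lambda^\perp)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} F.~J. Arag\'on Artacho and M.~H. Geoffroy, \emph{Metric subregularity of the convex subdifferential in Banach spaces}, J. Nonlinear Convex Anal. 15 (2014), 35--47; arXiv:1303.3654.
\bibitem{BS} J.~F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.
\bibitem{BR} A. Br\o ndsted and R.~T. Rockafellar, \emph{On the subdifferentiability of convex functions}, Proc. Amer. Math. Soc. 16 (1965), 605--611.
\bibitem{DSZ} C. Ding, D. Sun, and L. Zhang, \emph{Characterization of the robust isolated calmness for a class of conic programming problems}, SIAM J. Optim. 27 (2017), 67--90.
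\bibitem{DS} N. Dunford and J.~T. Schwartz, \emph{Linear Operators, Part I}, Interscience, New York, 1958.
\bibitem{JR} W.~B. Johnson and H.~P. Rosenthal, \emph{On $w^*$-basic sequences and their applications to the study of Banach spaces}, Studia Math. 43 (1972), 77--92.
\bibitem{LP} J. Lindenstrauss and A. Pe\l czy\'nski, \emph{Absolutely summing operators in $\mathcal L_p$-spaces and their applications}, Studia Math. 29 (1968), 275--326.
\bibitem{MW} P. Mehlitz and G. Wachsmuth, \emph{Uniqueness and stability of Lagrange multipliers and associated qualification conditions}, preprint, 2026, arXiv:2606.06067.
\bibitem{MMS} A. Mohammadi, B.~S. Mordukhovich, and M.~E. Sarabi, \emph{Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity}, preprint, 2019, arXiv:1910.06894.
\bibitem{MS} B.~S. Mordukhovich and M.~E. Sarabi, \emph{Criticality of Lagrange multipliers in variational systems}, SIAM J. Optim. 29 (2019), 1524--1557; arXiv:1808.03802.
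\bibitem{Rob} S.~M. Robinson, \emph{Stability theory for systems of inequalities, part II: Differentiable nonlinear systems}, SIAM J. Numer. Anal. 13 (1976), 497--513.
\bibitem{RW} R.~T. Rockafellar and R.~J-B Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.
\bibitem{ZK} J. Zowe and S. Kurcyusz, \emph{Regularity and stability for the mathematical programming problem in Banach spaces}, Appl. Math. Optim. 5 (1979), 49--62.
\end{thebibliography}

\end{document}
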